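# A Single-Stage Proof of the Expert-Count Guarantee for Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Duy et al. state that a Mixture-of-Experts (MoE) layer with multilayer perceptron (MLP) experts learns clustered data for an explicit range of expert counts. Their proof follows training through an exploration stage and then a router learning stage. We give a short, self-contained proof that needs only the first stage. When exploration ends, the gating scores are still too small to have affected the training of the experts, but their maximizer is already correct. The argument covers the whole original range of expert counts. For a bounded number of clusters, it raises the upper end of that range from $\sigma_0^{-0.075}$ to $\sigma_0^{-1/6}$, where $\sigma_0$ is the initialization scale.

## Introduction

A sparse MoE layer uses a trained router to decide which expert handles each input (Shazeer et al. 2017; Fedus, Zoph, and Shazeer 2022). Its training is hard to analyze because of feedback. The router determines the data that each expert sees, and the experts determine the gradient that the router receives.

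Chen et al. (2022) analyzed this feedback for convolutional experts. Duy et al., in *On the Impact of Expert Count in Mixture of Experts*, adapted the analysis to MLP experts and polynomially large expert counts. Both proofs first show that the experts specialize under nearly uniform routing. They then run a joint induction on the router and the experts, which must also keep the load balanced among experts of the same specialty. In Duy et al., this second stage takes a proposition and nine lemmas.

The second stage can be removed. Training adds noise of unit size to the gating scores, so it barely notices small scores. Prediction takes the maximizer of the scores without noise, so it does not depend on their scale. We show that the router therefore predicts correctly before the feedback begins.

Our contributions are the following. (i) We prove the main theorem of Duy et al. in one stage, with no load-balancing argument. (ii) We shorten that stage as well. One second-moment bound handles both the expert and the router gradients, and one scalar recursion controls the error in the trajectory. No routing smoothness lemma is needed, and no dynamics are tracked for individual noise patches. (iii) We obtain a wider range of expert counts.

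## Related Work

**Mixture of Experts.** Gated mixtures go back to Jacobs et al. (1991). The layer studied here combines noisy sparse gating (Shazeer et al. 2017) with top-1 routing (Fedus, Zoph, and Shazeer 2022).

**Theory of MoE Models.** The closest works are Chen et al. (2022) and Duy et al. From them we take the setting, the grouping of experts by their largest initial alignment, the gap at initialization, and the idea that routing is nearly uniform during exploration. Kawata et al. (2025) study a regression problem in which one router step, taken after the experts have explored, identifies the clusters. That mechanism is close to ours, but their algorithm trains experts and router in separate phases. Liao and Kyrillidis (2025) show that expert alignment drives router alignment in a soft-routed model under population gradient flow.

**Early Training Dynamics.** Comparing gradient descent from a small initialization with a power-type iteration is an established method; see Stöger and Soltanolkotabi (2021). Our Lemma 5 plays the role of the growth comparison of Allen-Zhu and Li (2020), which Duy et al. invoke. We also use a norm inequality of Dunkl and Williams (1964). All of these ingredients are proved below.

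## Preliminaries

### Data distribution

Let $K\ge2$ and $P\ge3$, and let $v_1,\dots,v_K,c_1,\dots,c_K\in\mathbb R^d$ be orthonormal.

**Definition 1.** *To draw $(x,y)\sim\mathcal D$, choose independently a uniform pair $k\ne k'$ in $[K]$, uniform signs $y,\varepsilon$, and amplitudes $\alpha,\beta,\gamma$ from distributions on $[C_1,C_2]$. The input $x=(x^{(1)},\dots,x^{(P)})$ lists the following patches in uniformly random order:*

- *the feature signal $y\alpha v_k$;*
- *the cluster center $\beta c_k$;*
- *the feature noise $\varepsilon\gamma v_{k'}$;*
- *$P-3$ independent Gaussian patches with law $N(0,\sigma_p^2I_d/d)$.*

*Such an example belongs to cluster $\Omega_k$. The numbers $C_1,C_2,\sigma_p$ are positive constants.*

All limits are as $d\to\infty$. We write $a\lesssim b$ if $a\le d^{o(1)}b$, where the factor is deterministic and uniform over all indices, including time. We assume $P,\log n\lesssim1$, where $n$ is the sample size. Duy et al. likewise absorb these quantities into $\widetilde O(\cdot)$ (see their Lemmas 5 and 10).

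### Architecture for MoE with MLP Experts

There are $M$ experts, each with $J$ cubic neurons per patch. The experts, gating scores and gate values are

$$f_m(x)=\sum_{j\in[J]}\sum_{p\in[P]}\langle w_{m,j,p},x^{(p)}\rangle^3,\qquad h_m(x)=\sum_{p\in[P]}\langle\theta_{m,p},x^{(p)}\rangle,\qquad \pi_m(x)=\frac{e^{h_m(x)}}{\sum_{m'}e^{h_{m'}(x)}}.$$

The layer routes $x$ to $m(x)=\arg\max_m h_m(x)$ and outputs $F(x)=\pi_{m(x)}(x)f_{m(x)}(x)$. We write $W_m=(w_{m,j,p})_{j,p}$. All norms are Euclidean (Frobenius) norms.

### Training Algorithm

We use Algorithm 1 of Duy et al. It starts from $\theta^{(0)}_{m,p}=0$ and $w^{(0)}_{m,j,p}=\tilde w_{m,j}$ for every $p$, where the $\tilde w_{m,j}\sim N(0,\sigma_0^2I_d)$ are independent. The training set consists of $n$ independent examples $(x_i,y_i)\sim\mathcal D$.

Step $t$ draws independent $r^{(t)}_{m,i}\sim\mathrm{Unif}[0,1]$ and sends example $i$ to $m_{i,t}=\arg\max_m\{h_m(x_i)+r^{(t)}_{m,i}\}$. With $\ell(z)=\log(1+e^{-z})$, the loss and the updates are

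$$\mathcal L^{(t)}=\frac1n\sum_{i=1}^n\ell\big(y_i\pi_{m_{i,t}}(x_i)f_{m_{i,t}}(x_i)\big),$$

$$W_m^{(t+1)}=W_m^{(t)}-\eta\,\nu\big(\nabla_{W_m}\mathcal L^{(t)}\big),\qquad \theta_{m,p}^{(t+1)}=\theta_{m,p}^{(t)}-\eta_r\nabla_{\theta_{m,p}}\mathcal L^{(t)}.$$

Here $\nu(A)=A/\|A\|$, with $\nu(0)=0$.

## Main Results

Throughout, we assume

$$\begin{gathered}n=\Omega(d),\qquad \sigma_0\in[d^{-1/3},d^{-0.01}],\qquad M=\Omega(K\log K\log\log d),\qquad KM=O(\sigma_0^{-1/6}),\\ J=\Theta(\log M\log\log d),\qquad 0<\eta\le\tfrac12J^{1/4}\sigma_0=\widetilde O(\sigma_0),\qquad 0<\eta_r=O(M^2)\eta.\end{gathered}\tag{1}$$

We stop at $T=\lfloor\eta^{-1}\sigma_0^{1/2}\rfloor$, which is the end of the exploration stage of Duy et al. Define

$$s_t=\sigma_0+\eta t,\qquad (j_m,k_m)=\arg\max_{j,k}\langle\tilde w_{m,j},v_k\rangle,\qquad \mathcal M_k=\{m:k_m=k\}.$$

### Exploration Trains Both the Experts and the Router

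Each expert learns one feature, and it learns the same feature in every patch.

**Lemma 1.** *With probability $1-o(1)$, the following hold for all $m,j,p$ and $t\le T$.*

*(a) $K^{-1/2}s_t\lesssim\langle w^{(t)}_{m,j_m,p},v_{k_m}\rangle\lesssim s_t$.*

*(b) $|\langle w^{(t)}_{m,j,p},v_k\rangle|\lesssim\sigma_0^{7/12}$ whenever $(j,k)\ne(j_m,k_m)$.*

*(c) The distance from $w^{(t)}_{m,j,p}-\tilde w_{m,j}$ to $\mathrm{span}\{v_1,\dots,v_K\}$ is $\lesssim\sigma_0^{7/12}$.*

Over the same steps, the router accumulates the matching cluster center, up to a shift shared by all experts.

**Lemma 2.** *With probability $1-o(1)$, there are vectors $u_p$, not depending on $m$, such that for all $m,p$,*

$$\frac{2M^2}{\eta_rT}\,\theta^{(T)}_{m,p}=\rho_{m,p}\,c_{k_m}-u_p+e_{m,p},\qquad \sigma_0^{41/24}\lesssim\rho_{m,p}\lesssim\sigma_0^{3/2},\qquad \|e_{m,p}\|\lesssim\sigma_0^{7/4}.$$

### Learning Guarantees Across Expert Counts

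**Theorem 1.** *Under (1), with probability $1-o(1)$, the sets $\mathcal M_1,\dots,\mathcal M_K$ are nonempty and partition $[M]$, and the layer obtained after $T\le\eta^{-1}$ steps has the following properties.*

- *(Training error) $y_iF(x_i)>0$ for all $i\in[n]$.*
- *(Test error) $\mathbb P_{\mathcal D}(yF(x)\le0)\le1/d$.*
- *(Specialization) $\mathbb P_{\mathcal D}(yf_m(x)\le0\mid\Omega_k)\le1/d$ for all $k$ and all $m\in\mathcal M_k$.*
- *(Routing) $\mathbb P_{\mathcal D}(m(x)\notin\mathcal M_k\mid\Omega_k)\le1/d$ for all $k$.*

This contains Theorem 1 of Duy et al. They take $M$ between $\Theta(K\log K\log\log d)$ and $\Theta(\sigma_0^{-0.075})$. They assert that, for some choice of $J$ of the order above, $\eta=\widetilde O(\sigma_0)$ and $\eta_r=\Theta(M^2)\eta$, these properties are reached within $\widetilde O(\eta^{-1})$ steps, with $o(1)$ in place of $1/d$.

In their range $KM\le M^2=O(\sigma_0^{-0.15})$, so our bound on $KM$ holds for every admissible $K$. Our step sizes include every $\eta=O(\sigma_0)$. In particular, they include all those allowed by their proof, whose use of their Lemma 27 requires $\eta=o(\sigma_0)$.

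## Conclusion and Discussion

The learning guarantee does not depend on feedback from the router to the experts. Uniformly routed data specialize the experts, and the router gradients collected during that time already select the right ones.

**Future Work.** Our proof concerns the iterate at time $T$ and makes no claim about later iterates. Describing the regime where the scores exceed the routing noise would require an analysis of the feedback. We have also not optimized the exponent $1/6$.

## References

Allen-Zhu, Z.; and Li, Y. 2020. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.

Chen, Z.; Deng, Y.; Wu, Y.; Gu, Q.; and Li, Y. 2022. Towards understanding the mixture-of-experts layer in deep learning. *Advances in Neural Information Processing Systems*, 35: 23049–23062.

Dunkl, C. F.; and Williams, K. S. 1964. A simple norm inequality. *American Mathematical Monthly*, 71(1): 53–54.

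Duy, D. H.; Au Yeung, T. S.; Yang, J.; Cheung, K. C.; and See, S. n.d. On the impact of expert count in mixture of experts.

Fedus, W.; Zoph, B.; and Shazeer, N. 2022. Switch transformers: Scaling to trillion parameter models with simple and efficient sparsity. *Journal of Machine Learning Research*, 23(120): 1–39.

Jacobs, R. A.; Jordan, M. I.; Nowlan, S. J.; and Hinton, G. E. 1991. Adaptive mixtures of local experts. *Neural Computation*, 3(1): 79–87.

Kawata, R.; Matsutani, K.; Kinoshita, Y.; Nishikawa, N.; and Suzuki, T. 2025. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. In *International Conference on Machine Learning*. arXiv:2506.01656.

Liao, F.; and Kyrillidis, A. 2025. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.

Shazeer, N.; Mirhoseini, A.; Maziarz, K.; Davis, A.; Le, Q.; Hinton, G.; and Dean, J. 2017. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. arXiv:1701.06538.

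Stöger, D.; and Soltanolkotabi, M. 2021. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. arXiv:2106.15013.

## Proof of Main Results

### Notations

We take $d$ sufficiently large. Since $\sigma_0\le d^{-0.01}$, we have $d^{o(1)}\sigma_0^{c}\to0$ for every fixed $c>0$. Assumption (1) gives $K\le M$ and

$$J\lesssim1,\qquad n^{-1/2}\lesssim d^{-1/2}\le\sigma_0^{3/2},\qquad KM\lesssim\sigma_0^{-1/6},\qquad K\lesssim\sigma_0^{-1/12}.$$

Also $T\to\infty$, $\eta T=(1-o(1))\sigma_0^{1/2}$, and $s_t\le2\sigma_0^{1/2}$ for $t\le T$. We use these facts without further comment.

### Initialization properties

Put $z_{m,j,k}=\langle\tilde w_{m,j},v_k\rangle$ and $g=\sigma_0/(MJK\log d)$.

**Lemma 3.** *With probability $1-o(1)$, every $\mathcal M_k$ is nonempty, and the following hold for every $m$.*

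*(a) For all $j,k$, we have $\|\tilde w_{m,j}\|\le2\sigma_0\sqrt d$ and $|z_{m,j,k}|,|\langle\tilde w_{m,j},c_k\rangle|\le2\sigma_0\sqrt{\log d}$.*

*(b) At least $JK/8$ of the numbers $z_{m,j,k}$ exceed $\sigma_0$.*

*(c) The largest of these numbers exceeds all the others by at least $g$.*

*Proof.* The $z_{m,j,k}$ are independent $N(0,\sigma_0^2)$ variables, so the $k_m$ are independent and uniform. Hence some $\mathcal M_k$ is empty with probability at most $Ke^{-M/K}=o(1)$.

By Gaussian and chi-squared tail bounds, (a) fails with probability at most $MJe^{-\Omega(d)}+4MJKd^{-2}=o(1)$. Since $\mathbb P(N(0,1)>1)>0.15$, Hoeffding's inequality shows that (b) fails with probability at most $Me^{-JK/800}=o(1)$.

For (c), fix $(m,j,k)$ and condition on the other numbers of expert $m$. The probability that $z_{m,j,k}$ exceeds their maximum by an amount in $[0,g]$ is at most $g/\sigma_0$. A union bound gives failure probability at most $1/\log d$. □

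From now on we fix such an initialization. Call an input *regular* if each of its Gaussian patches $\xi$ satisfies

$$|\langle u,\xi\rangle|\le\log(nd)\,\|u\|/\sqrt d$$

whenever $u$ is a standard basis vector or one of the $v_k,c_k,\tilde w_{m,j}$. Within each cluster, an input fails to be regular with probability at most

$$2P(d+2K+MJ)\,e^{-\log^2(nd)/(2\sigma_p^2)}\le\frac1{nd}.\tag{2}$$

In particular, all training inputs are regular with probability at least $1-1/d$.

Normalized steps give $\|W_m^{(t)}-W_m^{(0)}\|\le\eta t$. Together with Lemma 3(a), this shows that every regular input satisfies

$$\|x^{(p)}\|\lesssim1,\qquad |\langle w^{(t)}_{m,j,p},x^{(p)}\rangle|\lesssim s_t,\qquad |f_m(x;W^{(t)})|\lesssim s_t^3.\tag{3}$$

### Exploration Stage

We compare the gradients with the population quantities

$$Q(W_m)_{j,p}=\sum_{k}\langle w_{m,j,p},v_k\rangle^2v_k,\qquad R^{(t)}_{m,p}=\mathbb E_{\mathcal D}\big[yf_m(x;W^{(t)})\,x^{(p)}\big].$$

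Here $\mathbb E_{\mathcal D}$ averages over a fresh example with the weights held fixed. Let $\bar R_p^{(t)}=\frac1M\sum_mR^{(t)}_{m,p}$ and $\kappa=\mathbb E[\alpha^3]/(KP)$. Only the feature signal depends on $y$, so

$$\mathbb E_{\mathcal D}\big[y\langle w_{m,j,p},x^{(p)}\rangle^2x^{(p)}\big]=\kappa\,Q(W_m)_{j,p}.\tag{4}$$

**Lemma 4.** *With probability $1-o(1)$, all training inputs are regular, and there are numbers $\delta_t\ge0$ with $\sum_{t<T}\delta_t\lesssim T\sigma_0^{3/2}$ such that, for all $m,p$ and $t<T$,*

$$\Big\|-\frac{2M^2}{3\kappa}\nabla_{W_m}\mathcal L^{(t)}-Q(W_m^{(t)})\Big\|\lesssim KMs_t^2\delta_t,\tag{5}$$

$$\Big\|-2M^2\nabla_{\theta_{m,p}}\mathcal L^{(t)}-\big(R^{(t)}_{m,p}-\bar R^{(t)}_p\big)\Big\|\lesssim Ms_t^3\delta_t.\tag{6}$$

*Proof.* Let $\ell'_{i,t}$ be the loss derivative on example $i$ at step $t$, and put $\lambda_{i,t}=-2M\ell'_{i,t}\pi_{m_{i,t}}(x_i)\in[0,2M]$. Differentiation gives

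$$\begin{aligned}-2M\nabla_{w_{m,j,p}}\mathcal L^{(t)}&=\frac3n\sum_i\lambda_{i,t}\,\mathbb 1\{m_{i,t}=m\}\,y_i\langle w^{(t)}_{m,j,p},x_i^{(p)}\rangle^2x_i^{(p)},\\ -2M\nabla_{\theta_{m,p}}\mathcal L^{(t)}&=\frac1n\sum_i\lambda_{i,t}\big(\mathbb 1\{m_{i,t}=m\}-\pi_m(x_i)\big)\,y_if_{m_{i,t}}(x_i)\,x_i^{(p)}.\end{aligned}\tag{7}$$

**Removing the router.** Suppose that the training inputs are regular. By (3) and (7), each router gradient has norm $\lesssim\sigma_0^{3/2}$. Hence $|h_m(x_i)|\le H$ up to time $T$, for a deterministic number

$$H\lesssim\eta_rT\sigma_0^{3/2}\lesssim M^2\sigma_0^2\lesssim\sigma_0^{3/2}/M.$$

Since $-2\ell'(z)=1+O(|z|)$, it follows that $|M\pi_m(x_i)-1|$ and $|\lambda_{i,t}-1|$ are both $\lesssim\sigma_0^{3/2}$.

Let $\bar m_{i,t}=\arg\max_mr^{(t)}_{m,i}$. These indices are uniform, mutually independent, and independent of the data. We have $m_{i,t}=\bar m_{i,t}$ unless the two largest of the numbers $r^{(t)}_{1,i},\dots,r^{(t)}_{M,i}$ are within $2H$ of each other. Let $\phi_t$ be the fraction of indices $i$ with such a near tie. It depends only on the routing noise, and conditioning as in Lemma 3(c) gives

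$$\mathbb E\phi_t\le2MH\lesssim\sigma_0^{3/2}.$$

Now replace $(\lambda_{i,t},\pi_m,m_{i,t})$ by $(1,1/M,\bar m_{i,t})$ on the right of (7). By (3), the change has norm $\lesssim s_t^q(\sigma_0^{3/2}+\phi_t)$, where $q=2$ in the first line and $q=3$ in the second.

**Removing the sample.** After this replacement, each right side is a linear combination of averages

$$A=\frac1n\sum_i\mathbb 1\{\bar m_{i,t}=m\}\,y_i\langle w^{(t)}_{m,j,p'},x_i^{(p')}\rangle^q\,x_i^{(p)},$$

with coefficients of total absolute value at most $2JP$. The weights depend on the sample, so we factor them out. Write $\langle w^{(t)}_{m,j,p'},x_i^{(p')}\rangle=\langle\hat w,\hat x_i\rangle$, where

$$\hat w=\big(\sigma_0,\ w^{(t)}_{m,j,p'}-\tilde w_{m,j}\big),\qquad \hat x_i=\big(\langle\tilde w_{m,j},x_i^{(p')}\rangle/\sigma_0,\ x_i^{(p')}\big).$$

Then $\|\hat w\|\le s_t$, and $A$ is the contraction of $\hat w^{\otimes q}$ with the average of the i.i.d. tensors

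$$X_i=\mathbb 1\{\bar m_{i,t}=m\}\;y_i\;\hat x_i^{\otimes q}\otimes x_i^{(p)}.$$

We estimate this average without conditioning on regularity. By Lemma 3(a), the first entry of $\hat x_i$ is $O(\sqrt{\log d})$ on a non-Gaussian patch. On a Gaussian patch it is a centered normal variable of variance at most $4\sigma_p^2$. Patch norms have bounded moments of every fixed order. Therefore $\mathbb E\|X_i\|^2\lesssim1/M$, and

$$\mathbb E\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|^2\lesssim\frac1{Mn}.$$

Let $\Delta_t$ be the largest of these deviation norms over the $2MJP^2$ choices of $(q,m,j,p',p)$. Summing the second moments gives $\mathbb E\Delta_t^2\lesssim1/n$, so $\mathbb E\Delta_t\lesssim\sigma_0^{3/2}$. By Cauchy–Schwarz,

$$\Big\|A-\frac1M\mathbb E_{\mathcal D}\big[y\langle w^{(t)}_{m,j,p'},x^{(p')}\rangle^qx^{(p)}\big]\Big\|\le s_t^q\Delta_t.$$

Put $\delta_t=\sigma_0^{3/2}+\phi_t+\Delta_t$. By (4) and the definition of $R$, the right sides of (7) equal

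$$\frac{3\kappa}MQ(W_m^{(t)})_{j,p}\qquad\text{and}\qquad\frac1M\big(R^{(t)}_{m,p}-\bar R^{(t)}_p\big),$$

up to errors $\lesssim s_t^q\delta_t$. Rescaling gives (5) and (6). Finally, Markov's inequality gives $\sum_t\delta_t\le\log d\cdot\sum_t\mathbb E\delta_t\lesssim T\sigma_0^{3/2}$ with probability at least $1-1/\log d$. □

We now work on the event of Lemma 4. The remaining analysis of training is deterministic.

Fix an expert $m$. Motivated by (5), define the reference trajectory

$$Z^{(0)}=W_m^{(0)},\qquad Z^{(t+1)}=Z^{(t)}+\tau_tQ(Z^{(t)}),\qquad \tau_t=\eta/\|Q(Z^{(t)})\|.$$

Its blocks move only along the $v_k$. Because all patches start with the same weights, the *coordinates* $\langle Z^{(t)}_{j,p},v_k\rangle$ do not depend on $p$. Each coordinate evolves by $z\mapsto z+\tau_tz^2$. Let $a_t$ be the coordinate indexed by $(j_m,k_m)$, and let $\mu_t$ be the largest absolute value of a coordinate. By Lemma 3, $\sigma_0\le a_0\le\mu_0\le2\sigma_0\sqrt{\log d}$.

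**Lemma 5.** *For $t\le T$, we have $K^{-1/2}s_t\lesssim a_t\lesssim s_t$, and every other coordinate has absolute value $\lesssim\sigma_0^{7/12}$. Moreover,*

$$\prod_{u<t}\Big(1+\frac94\tau_u\mu_u\Big)\lesssim(a_t/\sigma_0)^{9/4}.\tag{8}$$

*Proof.* Coordinates never decrease, so Lemma 3(b) gives $\|Q(Z^{(t)})\|^2\ge PJK\sigma_0^4/8\ge\eta^4$. We also have

$$\mu_t^2\le\|Q(Z^{(t)})\|\le\sqrt{PJK}\,\mu_t^2.\tag{9}$$

Thus $\tau_t\mu_t\le\eta/\|Q(Z^{(t)})\|^{1/2}\le1$. Consequently, nonpositive coordinates stay in $[-\mu_0,0]$. Positive coordinates keep their order, so $\mu_t\le a_t+\mu_0\lesssim a_t$. By (9), $\eta K^{-1/2}\lesssim a_{t+1}-a_t\le\eta$, which gives the bounds on $a_t$.

Let $b_t$ be another positive coordinate. One step multiplies $(a_t-b_t)/b_t$ by

$$1+\frac{\tau_ta_t}{1+\tau_tb_t}\ \ge\ 1+\frac{\tau_ta_t}2\ \ge\ \sqrt{a_{t+1}/a_t}.$$

By Lemma 3(c), it follows that $a_t/b_t\ge(g/a_0)\sqrt{a_t/a_0}$. Hence

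$$b_t\le(a_0/g)\sqrt{a_0a_t}\lesssim KM\sigma_0^{3/4}\lesssim\sigma_0^{7/12}.$$

Finally, $1/a_u-1/a_{u+1}=\tau_u/(1+\tau_ua_u)\ge\tau_u/2$, so $\sum_u\tau_u\le2/a_0$. Since $\mu_u\le a_u+\mu_0$, the product in (8) is at most

$$\prod_{u<t}(1+\tau_ua_u)^{9/4}\,e^{9\tau_u\mu_0/4}\le(a_t/a_0)^{9/4}\,e^{9\sqrt{\log d}}\lesssim(a_t/\sigma_0)^{9/4}.\qquad\square$$

**Proof of Lemma 1.** Let $D_t=\|W_m^{(t)}-Z^{(t)}\|$, so that $D_0=0$. Suppose that $D_t\le a_t/20$, and abbreviate $Q_W=Q(W_m^{(t)})$ and $Q_Z=Q(Z^{(t)})$. Factoring differences of squares and using (9), we get

$$\|Q_W-Q_Z\|\le(2\mu_t+D_t)D_t\le2.05\,\mu_tD_t\le0.11\,\|Q_Z\|.$$

In particular, $\|Q_W\|\ge0.89\|Q_Z\|\ge0.89a_t^2$. Lemma 6 below then gives

$$\eta\,\|\nu(Q_W)-\nu(Q_Z)\|\le\frac{4.1}{1.89}\,\tau_t\mu_tD_t\le\frac94\tau_t\mu_tD_t.$$

The same lemma, together with (5) and Lemma 5, gives

$$E_t:=\big\|\nu(-\nabla_{W_m}\mathcal L^{(t)})-\nu(Q_W)\big\|\lesssim\frac{KMs_t^2\delta_t}{a_t^2}\lesssim K^2M\delta_t\lesssim\sigma_0^{-1/4}\delta_t.$$

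Comparing the two updates, we obtain

$$D_{t+1}\le\Big(1+\frac94\tau_t\mu_t\Big)D_t+\eta E_t.$$

If $D_u\le a_u/20$ for all $u<t$, we may unroll this recursion and apply (8):

$$D_t\lesssim(a_t/\sigma_0)^{9/4}\cdot\sigma_0^{-1/4}\cdot\eta T\sigma_0^{3/2}\le a_t^{9/4}\sigma_0^{-1/2}\lesssim\sigma_0^{1/8}a_t.$$

The hidden factor does not depend on $t$, so $D_t\le a_t/20$ for large $d$. By induction, $D_t\le a_t/20$ and $D_t\lesssim\sigma_0^{5/8}\le\sigma_0^{7/12}$ for all $t\le T$.

Parts (a) and (b) now follow from Lemma 5. Part (c) holds because every block of $Z^{(t)}-Z^{(0)}$ lies in the span of the $v_k$. □

### Router Learning

**Proof of Lemma 2.** Consider $\mathbb E_{\mathcal D}[y\langle w,x^{(p')}\rangle^3x^{(p)}]$, and condition on the order of the patches. Averaging over $y$ gives zero unless $p\ne p'$ and one of these two positions holds the feature signal. The other patch enters to an odd power. Feature noise and Gaussian patches are symmetric, so only the cluster center contributes. Hence

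$$R^{(t)}_{m,p}=\frac1{KP(P-1)}\sum_{p'\ne p}\sum_{j,k}\Big(\mathbb E[\alpha^3\beta]\,\langle w^{(t)}_{m,j,p'},v_k\rangle^3c_k+\mathbb E[\alpha\beta^3]\,\langle w^{(t)}_{m,j,p'},c_k\rangle^3v_k\Big).$$

Lemmas 1(c) and 3(a) give $|\langle w^{(t)}_{m,j,p'},c_k\rangle|\lesssim\sigma_0^{7/12}$. Together with Lemma 1(b), this yields

$$\big\|R^{(t)}_{m,p}-\rho^{(t)}_{m,p}c_{k_m}\big\|\lesssim\sigma_0^{7/4},\qquad \rho^{(t)}_{m,p}:=\frac{\mathbb E[\alpha^3\beta]}{KP(P-1)}\sum_{p'\ne p}\langle w^{(t)}_{m,j_m,p'},v_{k_m}\rangle^3.$$

Let $\rho_{m,p}$ and $u_p$ be the averages of $\rho^{(t)}_{m,p}$ and $\bar R^{(t)}_p$ over $t<T$. The average of $s_t^3$ is $\Theta(\sigma_0^{3/2})$, so Lemma 1(a) gives

$$\sigma_0^{41/24}\lesssim K^{-5/2}\sigma_0^{3/2}\lesssim\rho_{m,p}\lesssim\sigma_0^{3/2}.$$

Since $\theta^{(T)}_{m,p}=-\eta_r\sum_{t<T}\nabla_{\theta_{m,p}}\mathcal L^{(t)}$, averaging (6) over $t<T$ gives the claimed decomposition, with $\|e_{m,p}\|\lesssim\sigma_0^{7/4}+M\sigma_0^3\lesssim\sigma_0^{7/4}$. □

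### Generalization Results

**Proof of Theorem 1.** The sets $\mathcal M_k$ partition $[M]$ by definition and are nonempty by Lemma 3. Let $(x,y)\in\Omega_k$ be any example with a regular input, and evaluate the layer at time $T$.

**Every expert in $\mathcal M_k$ is correct on $x$.** For a Gaussian patch $\xi$ of $x$, regularity and Lemma 1(c) give

$$|\langle w^{(T)}_{m,j,p},\xi\rangle|\lesssim\sigma_0+K\sigma_0^{1/2}d^{-1/2}+\sigma_0^{7/12}\lesssim\sigma_0^{7/12}.$$

Let $m\in\mathcal M_k$. By Lemma 1(a), neuron $j_m$ on the feature signal contributes a positive amount $\gtrsim K^{-3/2}\sigma_0^{3/2}\gtrsim\sigma_0^{13/8}$ to $yf_m(x)$. Every other inner product in $f_m(x)$ is $\lesssim\sigma_0^{7/12}$ in absolute value, by the last display and Lemmas 1(b), 1(c) and 3(a). The other terms therefore total $\lesssim\sigma_0^{7/4}$ in absolute value. Since $13/8<7/4$, we have $yf_m(x)>0$.

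**The router sends $x$ to $\mathcal M_k$.** Let $p_*$ be the position of the cluster center. Every $c_{k_m}$ is orthogonal to the feature signal and the feature noise. Its inner products with the Gaussian patches are $\lesssim d^{-1/2}$ in absolute value. Lemma 2 therefore gives, for every $m$,

$$\Big|\frac{2M^2}{\eta_rT}h_m(x)+\sum_p\langle u_p,x^{(p)}\rangle-\beta\rho_{m,p_*}\mathbb 1\{m\in\mathcal M_k\}\Big|\lesssim\sigma_0^{7/4}.$$

The sum over $p$ is the same for all experts, while $\beta\rho_{m,p_*}\gtrsim\sigma_0^{41/24}$ and $41/24<7/4$. So every expert in $\mathcal M_k$ scores higher than every expert outside it.

Thus $m(x)\in\mathcal M_k$, and $yF(x)>0$ because gate values are positive. All training inputs are regular, so the training error is zero. By (2), a fresh input from any cluster is regular with probability at least $1-1/d$, which proves the other three claims. □

### Auxiliary Lemmas

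**Lemma 6** (Dunkl and Williams 1964)**.** *If $A$ and $B$ are vectors in a Euclidean space, not both zero, then*

$$\|\nu(A)-\nu(B)\|\le\frac{2\|A-B\|}{\|A\|+\|B\|}.$$

*Proof.* If one vector is zero, the claim reads $1\le2$. Otherwise put $a=\|A\|$, $b=\|B\|$ and $\omega=\|\nu(A)-\nu(B)\|\le2$. Then

$$\|A-B\|^2=(a-b)^2+ab\,\omega^2\ge\Big(\frac{(a-b)^2}4+ab\Big)\omega^2=\frac{(a+b)^2}4\,\omega^2.\qquad\square$$
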